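\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

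\begin{flushleft}
\Large\bfseries Optimal exponents of approximate decomposability for Gini and expectile-based inequality indices
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\rule{\linewidth}{0.8pt}

\begin{description}
\item[Abstract.]
Suppose that every population is described by $k$ numbers, which depend continuously on mixing weights and can be combined exactly when populations are pooled. We ask how large $k$ must be for these numbers to determine an inequality index within $\eps$. Over all income distributions with finite positive mean, the answer has order $\eps^{-2/3}$ for the Gini index and $\eps^{-2/5}$ for the normalized area of the expectile star-shaped set. For $d$ attributes confined to a box, with covariance matrix bounded below by a small multiple of the identity, we find the optimal exponent in every dimension. It is $\max\{2d/3,d-1\}$ for the volume of the Lorenz zonoid. For the expectile volume index it is $2/7$ if $d=1$ and $\max\{d/2,d-2\}$ if $d\ge2$. The bounds match up to constants in low dimensions and up to logarithmic factors otherwise. In all these settings the expectile index needs polynomially fewer summaries than its Gini counterpart. The multivariate result rests on an exact formula for integrated expectile volumes of discrete laws in terms of pencils of hyperplanes.

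\item[Key words.] Decomposability, expectile regions, Gini index, inequality indices, Lorenz zonoid, widths.

\item[AMS subject classifications.] 41A46, 52A38, 62H05, 62P20, 91B82.
\end{description}

\section*{Introduction}

Inequality statistics are compiled in stages: districts are pooled into regions, and regions into countries. An index suits this process if its value for a pooled population can be computed from a few figures on each part. The work of Bourguignon~\cite{Bou} and Shorrocks~\cite{Sho} shows that, under standard axioms, the size, mean and index of each part suffice only for increasing transforms of the generalized entropy measures. The Gini index is not among them. The residual term in its decomposition has been studied at length (see, e.g.,~\cite{Pya,LA}), as have bounds from grouped data~\cite{Gas}. Komarova~\cite{Kom} recently suggested that the distance of an index from decomposability should be quantified.

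Cascos and Tarsia~\cite{CT} introduced inequality indices built on the expectiles of~\cite{NP} and the expectile regions of~\cite{CO}. Their main example is the normalized volume of the expectile star-shaped set. They point out that these indices are not decomposable, and they attribute this to a trade-off between geometric content and ease of aggregation. Whether an approximate form of decomposability is available is left open in~\cite[Section~4.1]{CT}.

This paper answers that question quantitatively, for the Gini index as well as for the expectile indices. We keep the aggregation axiom of~\cite{CT} but let each population report $k$ numbers. These may be arbitrary nonlinear functionals, provided that they are continuous in mixing weights. We then ask for the least $k$ that determines the index within $\eps$.

For one attribute, assuming only a finite positive mean, Theorem~\ref{thm:one} gives
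\[
k\asymp\eps^{-2/3}\ \text{ for the Gini index},\qquad k\asymp\eps^{-2/5}\ \text{ for the expectile index}.
\]
Both orders persist under smooth reweighting of the Lorenz curve or of the expectile levels, in the sense of Section~\ref{sec:prelim}. For $d$ bounded attributes with covariance matrix bounded below, Theorem~\ref{thm:multi} gives the following exponents of $1/\eps$.
\begin{center}
\begin{tabular}{l|cccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\ \hline
Volume of the Lorenz zonoid & $2/3$ & $4/3$ & $2\,^{*}$ & $d-1\,^{*}$\\
Expectile volume index & $2/7$ & $1$ & $3/2$ & $d-2\,^{*}$
\end{tabular}
\end{center}
An asterisk marks a logarithmic gap between the upper and lower bounds. In these settings, passing from the Lorenz geometry to the expectile geometry therefore makes aggregation easier.

The reason is geometric. The Lorenz zonoid reacts at full strength to transfers across a single hyperplane spanned by $d$ atoms of the population. The hyperplanes that bound an expectile region contain only $d-1$ atoms, and they rotate about these atoms as the level varies. Integration over levels thus averages the effect of a transfer over a pencil of hyperplanes. Proposition~\ref{prop:pencil} makes this exact.

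Several tools come from approximation theory. The upper bounds use the theorem of Kashin, Garnaev and Gluskin~\cite{Kas,GG} on dyadic frequency blocks, in the classical way. In particular, the exponent $2/3$ reflects the known order $k^{-3/2}$ of the Kolmogorov widths of $W^2_1$ in $L^\infty$; see~\cite{Pin}. The lower bounds use an averaging argument in the tradition of Ismagilov~\cite{Ism}. The order $k^{-3/(2d)}$ appears in the $L^2$ widths of ridge functions~\cite{SX}. Our reduction from nonlinear to linear summaries is related to the description of congruences of convex sets in~\cite{SW}, and it has a discrete analogue for data streams~\cite{LNW}. Zonotope approximation~\cite{Mat} and subspace sketches~\cite{LLW} address a different question: they compress a population, but the compressed descriptions are not required to combine exactly.

Section~\ref{sec:framework} sets up the problem and states the two theorems. Section~\ref{sec:geometry} describes how the indices respond to a change of population. Section~\ref{sec:upper} constructs the summaries, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusions} lists what remains open. Two technical proofs are given in Appendices~\ref{app:regularity} and~\ref{app:local}.

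\section{Decomposability with finitely many summaries}
\label{sec:framework}

\subsection{Preliminaries and notation}
\label{sec:prelim}

A \emph{population} is a law $P$ on $\R_+^d$ with finite mean $\mu_P$. Indices are evaluated only when all coordinates of $\mu_P$ are positive. We put $\hat x=(1,x)\in\R^{d+1}$, write $\|\nu\|$ for the total variation norm of a signed measure, and set
\[
U_\nu(w)=\int|\ip{w}{\hat x}|\,d\nu(x),\qquad \|U_\nu\|_\infty=\max_{w\in\Sd}|U_\nu(w)| .
\]
When $d=1$ we also write $U_\nu(t)=\int|x-t|\,d\nu(x)$ for $t\in\R$, and $F_\nu$ denotes the distribution function.

The expectile $e_Y(\alpha)$ is the solution $e$ of $\alpha\bE(Y-e)_+=(1-\alpha)\bE(Y-e)_-$. Let $X\sim P$ and $\alpha\in\,]0,1/2]$. The expectile region $E_P(\alpha)$ consists of the points $x$ such that
\[
e_{\ip Xu}(\alpha)\le\ip xu\le e_{\ip Xu}(1-\alpha)\quad\text{for all }u\in\R^d .
\]
By the defining equation, $e_Y(\alpha)\le y\le e_Y(1-\alpha)$ if and only if $|\bE Y-y|\le(1-2\alpha)\bE|Y-y|$. Hence, if $P$ is not carried by a hyperplane, $E_P(\alpha)=\{D_P\ge\alpha\}$, where
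\begin{equation}
\label{eq:depth}
D_P(x)=\min_{w\in\Sd,\ w\perp\hat x}\alpha_P(w),\qquad
\alpha_P(w)=\frac12\Big(1-\frac{|\ip{w}{\hat\mu_P}|}{U_P(w)}\Big).
\end{equation}
The function $D_P$ vanishes outside the convex hull of the support.

Throughout, the weight $\psi$ satisfies
\begin{equation}
\label{eq:psi}
\psi\in C^3([0,1/2]),\qquad 0<\psi(\alpha)\le C\alpha^d\quad\text{for }\alpha\in\,]0,1/2].
\end{equation}
With $\Psi(\alpha)=\int_0^\alpha\psi$, the integrated expectile inequality index of~\cite{CT} is
\[
I_\psi(P)=\frac{\cV(P)}{\kappa_\psi\prod_i\mu_{P,i}},\qquad
\cV(P)=\int_0^{1/2}\psi(\alpha)\Vol_d[E_P(\alpha)]\,d\alpha=\int_{\R^d}\Psi(D_P(x))\,dx,
\]
where $\kappa_\psi=\int_0^{1/2}\psi(\alpha)\big[\frac{1-2\alpha}{\alpha(1-\alpha)}\big]^d d\alpha$. For a law carried by a hyperplane, $\cV(P)=0$. When $\psi(\alpha)=\alpha^d$, $\cV(P)$ is the volume of the expectile star-shaped set.

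The Gini counterpart is the volume of the Lorenz zonoid (see~\cite{KM}),
\[
G(P)=\frac{\cG(P)}{\prod_i\mu_{P,i}},\qquad
\cG(P)=\frac1{(d+1)!}\int|\det(\hat x_0,\dots,\hat x_d)|\,dP^{\otimes(d+1)} .
\]
For $d=1$ this is the classical Gini index. In that case we also consider the rank-dependent indices of~\cite{Meh},
\begin{equation}
\label{eq:g}
G_g(P)=\frac1{\mu_P}\int_0^\infty g(F_P(t))\,dt,\qquad g\in C^2([0,1])\text{ concave},\quad g(0)=g(1)=0,\quad g\not\equiv0 .
\end{equation}
They are weighted areas between the Lorenz curve and the diagonal, and $g(p)=p(1-p)$ gives $G$.

\subsection{Axiomatic framework and main results}

Let $\cM$ be a convex set of populations. A \emph{summary of dimension $k\ge1$} is a map $S\colon\cM\to\R^k$ with the following two properties.
\begin{description}
\item[($S$-agg)] \emph{Aggregation.} There is a map $\mathscr S$ such that, for all $P,Q\in\cM$ and $\lambda\in\,]0,1[$,
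\[
S(\lambda P+(1-\lambda)Q)=\mathscr S(\lambda,S(P),S(Q)).
\]
\item[($S$-con)] \emph{Continuity in the mixing weights.} For all $P_1,\dots,P_n\in\cM$, the map $(\lambda_i)\mapsto S(\sum_i\lambda_iP_i)$ is continuous on the unit simplex.
\end{description}
The decomposability axiom of~\cite{CT} for an index $\cI$ is ($S$-agg) for $S(P)=(\mu_P,\cI(P))$. Some regularity such as ($S$-con) is needed, since otherwise a single real number could encode the whole law. Any vector of $k$ integrals $\int\varphi_i\,dP$ is a summary, which we call \emph{linear}.

For an index $\cI$ and a class $\cP\subseteq\cM$, let $\sN_\eps(\cI;\cP)$ be the least dimension of a summary $S$ for which some function $\Phi$ satisfies
\[
|\cI(P)-\Phi(S(P))|\le\eps\qquad\text{for all }P\in\cP .
\]
Summaries combine exactly, so this error does not grow with the number of pooling stages. Only the pooled population has to lie in $\cP$.

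\begin{theorem}
\label{thm:one}
Let $d=1$, let $\cM$ consist of all populations, and let $\cP_+$ consist of those with positive mean. For every $g$ as in~\eqref{eq:g} and every $\psi$ as in~\eqref{eq:psi}, as $\eps\downarrow0$,
\[
\sN_\eps(G_g;\cP_+)\asymp\eps^{-2/3},\qquad \sN_\eps(I_\psi;\cP_+)\asymp\eps^{-2/5}.
\]
\end{theorem}

For the second theorem, fix $B=[a,b]^d$ with $0<a<b<\infty$, and fix $0<\eta\le(b-a)^2/(100d)$. Let $\cP_{B,\eta}$ be the class of laws on $B$ whose covariance matrix has all eigenvalues at least $\eta$. Define
\[
\mathsf g_d=\max\{2d/3,\,d-1\},\qquad \mathsf e_1=2/7,\qquad \mathsf e_d=\max\{d/2,\,d-2\}\quad(d\ge2).
\]
From now on, $c$ and $C$ denote positive constants depending only on $d,\psi,g,B,\eta$.

\begin{theorem}
\label{thm:multi}
Let $d\ge1$, let $\cM$ consist of all laws on $B$, and assume~\eqref{eq:psi}. For all sufficiently small $\eps$,
\begin{align*}
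c\,\eps^{-\mathsf g_d}&\le\sN_\eps(G;\cP_{B,\eta})\le C\eps^{-\mathsf g_d}\ln^4(1/\eps),\\
c\,\eps^{-\mathsf e_d}&\le\sN_\eps(I_\psi;\cP_{B,\eta})\le C\eps^{-\mathsf e_d}\ln^4(1/\eps).
\end{align*}
The logarithmic factor can be omitted for $G$ when $d\le2$, and for $I_\psi$ when $d\le3$.
\end{theorem}

In both theorems the upper bounds are attained by linear summaries.

\begin{remark}
Population shares and income totals in $k$ fixed brackets form a linear summary, but not an optimal one. Some bracket meets $[1,2]$ in an interval of length at least $1/k$. A point mass in that interval cannot be told apart from a mean-preserving spread inside it, so for both scalar indices the error is at least $c/k$.
\end{remark}

\subsection{Invisible perturbations}

Let $S$ be a summary on the laws on $B$. Call a signed measure $\nu$ \emph{invisible} if there is a law $P_*$ on $B$ such that
\begin{equation}
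\label{eq:invisible}
S(\tau P_*+(1-\tau)P)=S(\tau P_*+(1-\tau)Q)
\end{equation}
for all $\tau\in\,]0,1[$ and all laws $P,Q$ on $B$ with $Q-P\in\R\nu$. The next result shows that a nonlinear summary has as many invisible directions as a linear one.

\begin{proposition}
\label{prop:linear}
Let $S$ have dimension $k$, and let $L$ be a finite-dimensional space of signed measures on $B$ with total mass zero. Then $L$ has a subspace of codimension at most $k$ all of whose elements are invisible.
\end{proposition}

\begin{proof}
Let $P_*$ be the normalized sum of the total variation measures of a basis of $L$. Then $P_*+\nu$ is a law for all small $\nu\in L$. Put
\[
L_0=\{\nu\in L:\ S(P_*+t\nu)=S(P_*)\text{ for all sufficiently small }|t|\}.
\]
Applying ($S$-agg) to the equal mixture of $P_*+2t\nu$ and $P_*+2t\nu'$ shows that $L_0$ is a subspace.

Suppose that $S(P_*+\nu_1)=S(P_*+\nu_2)$ with $\nu_1,\nu_2\in L$. For small $t>0$, the measure $R=P_*-t\nu_1/(1-t)$ is a law. Mixing $P_*+\nu_1$ and $P_*+\nu_2$ with $R$, in proportions $t$ and $1-t$, gives $S(P_*)=S(P_*+t(\nu_2-\nu_1))$. Exchanging $\nu_1$ and $\nu_2$ covers negative $t$, so $\nu_2-\nu_1\in L_0$. Thus $\nu\mapsto S(P_*+\nu)$ is injective near the origin of a complement of $L_0$. It is continuous there by ($S$-con). By invariance of domain, the complement has dimension at most $k$.

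Finally, let $\nu=Q-P\in L_0$ and $R_i=P+i\nu/n$. Then
\[
\tau P_*+(1-\tau)R_{i+1}=\tau\Big(P_*+\frac{1-\tau}{\tau n}\nu\Big)+(1-\tau)R_i .
\]
For large $n$, the law in parentheses has summary $S(P_*)$. Applying ($S$-agg) for $i=0,\dots,n-1$ yields~\eqref{eq:invisible}.
\end{proof}

\section{Expectile geometry and the sensitivity of the indices}
\label{sec:geometry}

We compare two populations $P$ and $Q$, writing $\nu=Q-P$ and $R_\tau=P+\tau\nu$ for $\tau\in[0,1]$. The aim is to find, for each index, a family of test functions whose integrals against $\nu$ govern the change in the index.

\subsection{One attribute}

Let $d=1$ and $\mu_P=\mu_Q=\mu$. Then $U_\nu'=2F_\nu$ almost everywhere, $U_\nu$ vanishes on $]-\infty,0]$ and at infinity, and
\begin{equation}
\label{eq:min}
U_\nu(t)=2\int(x-t)_+\,d\nu(x)=-2\int\min(x,t)\,d\nu(x),\qquad t\ge0 .
\end{equation}
For a population $R$, let $\beta_R$ be the Stieltjes measure of $-g'\circ F_R$, so that $0\le\beta_R\le CR$. Differentiating in $\tau$ and integrating by parts gives
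\begin{equation}
\label{eq:dGg}
G_g(Q)-G_g(P)=\frac1{2\mu}\int_0^1\!\!\int U_\nu\,d\beta_{R_\tau}\,d\tau .
\end{equation}
For a non-degenerate $R$ with mean $\mu$, formula~\eqref{eq:depth} reads $D_R(t)=\frac12(1-|t-\mu|/U_R(t))$. Define
\[
K_R(t)=\Xi\big(|t-\mu|,U_R(t)\big),\qquad \Xi(z,u)=\psi\Big(\frac12-\frac z{2u}\Big)\frac z{2u^2}\quad(0\le z\le u,\ u>0).
\]
If $P$ and $Q$ are non-degenerate, differentiation in $\tau$ gives
\begin{equation}
\label{eq:dV}
\cV(Q)-\cV(P)=\int_0^1\!\!\int_0^\infty K_{R_\tau}(t)\,U_\nu(t)\,dt\,d\tau .
\end{equation}

\begin{proposition}
\label{prop:K}
Let $R$ be non-degenerate with mean $\mu$, and put $\delta_R=U_R(\mu)$.
\begin{enumerate}
\item[(i)] One has $\cV(R)\le C\delta_R$ and, almost everywhere,
\[
0\le K_R(t)\le\frac{C\delta_R}{(\delta_R+|t-\mu|)^2},\qquad |K_R'(t)|\le\frac{C}{(\delta_R+|t-\mu|)^2}.
\]
If $\mu\le2$, then also $|K_R'(t)|\le Ct^{-3}$ for $t\ge4$.
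\item[(ii)] If $R\in\cP_{B,\eta}$, then $K_R''$ is a signed measure on $B$ with $\|K_R''\|\le C$. For every $\nu$ on $B$ annihilating affine functions,
\begin{equation}
\label{eq:cubic}
\int K_RU_\nu\,dt=\frac13\iint(x-t)_+^3\,d\nu(x)\,K_R''(dt).
\end{equation}
If $\tilde R\in\cP_{B,\eta}$ has the same mean as $R$, then $\|K_{\tilde R}''-K_R''\|\le C\|\tilde R-R\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $U_R$ is $1$-Lipschitz and dominates $|t-\mu|$. Hence
\[
\tfrac13(\delta_R+|t-\mu|)\le U_R(t)\le\delta_R+|t-\mu|,\qquad D_R\le\delta_R/(2U_R).
\]
Since $\psi(\alpha)\le C\alpha$, the bounds on $\cV(R)$ and $K_R$ follow. The first bound on $K_R'$ follows from $|\nabla\Xi(z,u)|\le Cu^{-2}$.

For $t\ge4$ and $\mu\le2$ we have $D_R=\pi/U_R$, where $\pi(t)=\int(x-t)_+dR\le2$ and $|\pi'(t)|\le2/t$. Thus $D_R\le C/t$ and $|D_R'|\le C/t^2$. As $K_R=\psi(D_R)(1-2D_R)/(2U_R)$, we get $|K_R'|\le C/t^3$.

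(ii) On $B$ we have $U_R\ge\eta/(b-a)$. So $K_R$ is a $C^3$ function of two convex Lipschitz functions, and it vanishes outside $B$. Therefore $K_R'$ has variation at most $C$. Identity~\eqref{eq:cubic} follows from~\eqref{eq:min} and $K_R(y)=\int(y-t)_+K_R''(dt)$. Finally,
\[
K_{\tilde R}-K_R=U_{\tilde R-R}\int_0^1\partial_u\Xi\big(|t-\mu|,(1-\tau)U_R+\tau U_{\tilde R}\big)\,d\tau .
\]
The supremum, the Lipschitz constant and the variation of the derivative are at most $C\|\tilde R-R\|$ for the first factor, which vanishes outside $B$. They are at most $C$ near $B$ for the second factor. The product rule gives the last claim.
\end{proof}

\subsection{Several attributes: pencils of hyperplanes}

Write $\det(\hat x,\hat x_1,\dots,\hat x_d)=\ip{\hat x_1\times\dots\times\hat x_d}{\hat x}$. Multilinearity gives, in every dimension,
\begin{equation}
\label{eq:dG}
\cG(Q)-\cG(P)=\frac1{d!}\int_0^1\!\!\int U_\nu(\hat x_1\times\dots\times\hat x_d)\,dR_\tau^{\otimes d}\,d\tau .
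\end{equation}
Here each set of $d$ individuals contributes one hyperplane. We now derive the expectile counterpart.

Let $d\ge2$ and let $P=\sum_ip_i\delta_{x_i}$ be finitely supported and \emph{in general position}: there are at least $d+1$ atoms, and any $d+1$ of the vectors $\hat x_i$ are linearly independent. For a set $J$ of $d-1$ indices, let $p_J=\prod_{i\in J}p_i$, and let $v_J$ be the $(d-1)$-volume of the parallelepiped spanned by $(\hat x_i)_{i\in J}$. The great circle
\[
\Gamma_J=\{w\in\Sd:\ w\perp\hat x_i\text{ for all }i\in J\}
\]
represents the pencil of hyperplanes through these atoms. Integrals and derivatives along it refer to arc length.

Let $\Gamma_J^+$ be the set of $w\in\Gamma_J$ such that $\ip w{\hat\mu_P}>0$, $\alpha_P(w)>0$ and $\ip w{\hat x_i}\ne0$ for $i\notin J$. For $w\in\Gamma_J^+$ and $\tau\in\,]-1,1[^J$, put $\tau_i=\sgn\ip w{\hat x_i}$ for $i\notin J$, and define
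\[
\Lambda(w)=\frac{U_P(w)}{\ip w{\hat\mu_P}}=\frac1{1-2\alpha_P(w)},\qquad
z(w,\tau)=\sum_ip_i(\Lambda(w)-\tau_i)\,\hat x_i .
\]
All coefficients are positive. Hence $z=z_0\hat x$ for a point $x=x(w,\tau)$ in the convex hull of the atoms, and
\begin{equation}
\label{eq:z0}
2\alpha_P(w)\le\Lambda(w)-1\le z_0\le\Lambda(w)+1 .
\end{equation}

\begin{proposition}
\label{prop:pencil}
For almost every $x$ with $D_P(x)>0$, the minimum in~\eqref{eq:depth} is attained at a unique $w(x)$ with $\ip{w(x)}{\hat\mu_P}>0$. For every Borel function $\varphi\ge0$ on $\Sd$,
\begin{equation}
\label{eq:pencil}
\int_{\{D_P>0\}}\varphi(w(x))\,dx=\sum_J\int_{\Gamma_J^+}\varphi\,m_J,
\end{equation}
where
\begin{equation}
\label{eq:mJ}
m_J(w)=p_Jv_J\,\ip w{\hat\mu_P}^2\,\Lambda'(w)^2\int_{]-1,1[^J}z_0(w,\tau)^{-d-1}\,d\tau .
\end{equation}
In particular, $\cV(P)=\sum_J\int_{\Gamma_J^+}\Psi(\alpha_P)\,m_J$. If $P$ is carried by $B$, then $m_J\le Cp_J\,\alpha_P^{1-d}$.
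\end{proposition}

\begin{proof}
Discard the null set formed by $\mu_P$ and the hyperplanes through $d$ atoms. For any remaining $x$, problem~\eqref{eq:depth} amounts to minimizing $U_P$ on the $(d-1)$-dimensional affine space
\[
\{w\in\R^{d+1}:\ \ip w{\hat x}=0,\ \ip w{\hat\mu_P}=1\}.
\]
The function $U_P$ is coercive and piecewise linear. As for regression quantiles~\cite{KB}, it has a minimizer at a vertex, where at least $d-1$ of the numbers $\ip w{\hat x_i}$ vanish. By the choice of $x$, exactly $d-1$ vanish; let $J$ be the set of their indices. The optimality condition provides $\tau\in[-1,1]^J$, completed by signs as above, and multipliers $\lambda_1,\lambda_2$ such that
\[
\sum_ip_i\tau_i\hat x_i=\lambda_1\hat\mu_P-\lambda_2\hat x .
\]
Pairing with $w$ gives $\lambda_1=\Lambda(w)$. If $D_P(x)>0$, then after normalizing $w$ we obtain $w\in\Gamma_J^+$ and $x=x(w,\tau)$. The points for which $\tau$ lies on the boundary of the cube form a null set.

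Conversely, let $x=x(w,\tau)$ with $\tau$ in the open cube. Then $\ip wz=0$, and every $\tilde w\perp\hat x$ satisfies
\[
\Lambda(w)\ip{\tilde w}{\hat\mu_P}=\sum_ip_i\tau_i\ip{\tilde w}{\hat x_i}\le U_P(\tilde w).
\]
So $w$ is a minimizer. Equality forces $\tilde w\perp\hat x_i$ for all $i\in J$. If $x$ has not been discarded, the $d$ vectors $\hat x$ and $(\hat x_i)_{i\in J}$ are linearly independent. Hence $x$ determines $w$, then $J$, and then $\tau$. Almost every point of $\{D_P>0\}$ thus has exactly one representation.

It remains to compute the Jacobian. On each arc of $\Gamma_J^+$ the signs are constant, so $z'=\Lambda'\hat\mu_P$, while $\partial z/\partial\tau_i=-p_i\hat x_i$. Since $\hat x=z/z_0$, the Jacobian of $(w,\tau)\mapsto x$ is
\[
z_0^{-d-1}\,p_J\,|\Lambda'|\,\big|\det\big(z,\hat\mu_P,(\hat x_i)_{i\in J}\big)\big| .
\]
Let $w'$ be the unit tangent to $\Gamma_J$. Then $(w,w')$ is an orthonormal basis of the orthogonal complement of $(\hat x_i)_{i\in J}$. As $\ip wz=0$, the determinant has modulus $v_J|\ip{w'}z|\ip w{\hat\mu_P}$. Differentiating $\ip wz=0$ gives
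\[
\ip{w'}z=-\Lambda'\ip w{\hat\mu_P}.
\]
The area formula now yields~\eqref{eq:pencil} and~\eqref{eq:mJ}. The same identity shows that the Jacobian equals $p_Jv_J\ip{w'}{\hat x}^2z_0^{1-d}$. Together with~\eqref{eq:z0}, this gives the bound on $m_J$.
\end{proof}

\begin{corollary}
\label{cor:onesided}
Let $d\ge2$ and $P,Q\in\cP_{B,\eta/2}$, with $P$ finitely supported and in general position. Put
\[
\omega_J=\frac{\psi(\alpha_P)(1-2\alpha_P)}{2U_P}\,m_J\ \text{ on }\Gamma_J^+,\qquad \omega_J=0\ \text{ on }\Gamma_J\setminus\Gamma_J^+ .
\]
Then $0\le\omega_J\le Cp_J$ and
\begin{equation}
\label{eq:onesided}
\cV(Q)-\cV(P)\le\sum_J\int_{\Gamma_J}\omega_J\,U_\nu+C\|U_\nu\|_\infty^2+C|\mu_Q-\mu_P| .
\end{equation}
\end{corollary}

\begin{proof}
On $\Sd$ we have $c\le\int\ip w{\hat x}^2dP\le CU_P(w)$, and likewise for $Q$. The bound on $\omega_J$ then follows from~\eqref{eq:psi} and Proposition~\ref{prop:pencil}. If $w$ attains $D_P(x)$, then $D_Q(x)\le\alpha_Q(w)$. Taylor's formula gives
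\[
\Psi(D_Q(x))-\Psi(D_P(x))\le\frac{\psi(\alpha_P(w))(1-2\alpha_P(w))}{2U_P(w)}\,U_\nu(w)+C\|U_\nu\|_\infty^2+C|\mu_Q-\mu_P| .
\]
The first term on the right vanishes where $D_P(x)=0$. Integrate over $B$ and use~\eqref{eq:pencil}.
\end{proof}

\subsection{Three families of test functions}

The preceding formulas single out the following families. In each case $j$ is the codimension of the main singularity, $r$ is its order, and $s=r+j/2$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|ccc}
Index & Family & $j$ & $r$ & $s$\\ \hline
$G$, $d\ge1$ & $\cF_1$: $\ |\ip w{\hat x}|$, $\ w\in\Sd$ & $1$ & $1$ & $3/2$\\
$I_\psi$, $d\ge2$ & $\cF_2$: $\ \int_\Gamma\omega(w)|\ip w{\hat x}|\,dw$, $\ \Gamma$ a great circle, $|\omega|\le1$ & $2$ & $1$ & $2$\\
$I_\psi$, $d=1$ & $\cF_3$: $\ (x-t)_+^3$, $\ t\in B$ & $1$ & $3$ & $7/2$
\end{tabular}
\end{center}
In each row, the exponent in Theorem~\ref{thm:multi} equals
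\begin{equation}
\label{eq:exponent}
\max\{d/s,\ (d-j)/r\},
\end{equation}
and the first entry is strictly larger exactly when $s>d/2$.

For a signed measure $\nu$ on $B$, put $\|\nu\|_\cF=\sup_{f\in\cF}|\int f\,d\nu|$. Thus $\|\nu\|_{\cF_1}=\|U_\nu\|_\infty$ and $\|\nu\|_{\cF_2}=\sup_\Gamma\int_\Gamma|U_\nu|$. The supremum and the Lipschitz constant of $U_\nu$ on $\Sd$ are at most $C\|\nu\|$. Integrating over a short arc through a maximizer of $|U_\nu|$ gives
\begin{equation}
\label{eq:interp}
\|U_\nu\|_\infty^2\le C\|\nu\|\,\|\nu\|_{\cF_2}.
\end{equation}

\begin{corollary}
\label{cor:lipschitz}
Let $\cI$ and $\cF$ belong to the same row of the table. If $P,Q\in\cP_{B,\eta}$ have the same mean, then $|\cI(Q)-\cI(P)|\le C\|Q-P\|_\cF$.
\end{corollary}

\begin{proof}
The first row follows from~\eqref{eq:dG}, and the third from~\eqref{eq:dV} and~\eqref{eq:cubic}. For the second, approximate $P$ weakly by finitely supported laws $P_n$ on $B$ in general position. Then $U_{P_n}\to U_P$ uniformly on $\Sd$, so $\cV(P_n)\to\cV(P)$. Apply~\eqref{eq:onesided} to $P_n$ and $Q$, use $\sum_Jp_J\le1$ and~\eqref{eq:interp}, and let $n\to\infty$. Then exchange $P$ and $Q$.
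\end{proof}

Fix a smooth compactly supported function $\zeta$ equal to $1$ on $B$. We use the Besov spaces $B^s_{p,\infty}$, with their standard descriptions by finite differences and by dyadic Fourier blocks; see~\cite{Tri}. The next statement is proved in Appendix~\ref{app:regularity}.

\begin{proposition}
\label{prop:regularity}
For each family in the table, the functions $\zeta f$, $f\in\cF$, form a bounded subset of $B^r_{\infty,\infty}(\R^d)\cap B^s_{2,\infty}(\R^d)$.
\end{proposition}

\section{Construction of the summaries}
\label{sec:upper}

For an upper bound it suffices to find a summary such that two populations of the class with equal summaries have indices differing by at most $\eps$. One then defines $\Phi$ by selecting one such population for each value of the summary.

We use the theorem of Kashin, Garnaev and Gluskin~\cite{Kas,GG} in the following form. For every integer $n\ge1$ and real $m>0$, there is a subspace $E\subseteq\R^n$ with $\dim E\le m$ such that
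\begin{equation}
\label{eq:kashin}
\|u\|_2\le C\sqrt{\frac{\ln(2+n/m)}m}\;\|u\|_1\qquad\text{for all }u\perp E,
\end{equation}
with $C$ absolute. The cases $m<1$ and $m\ge n$ are trivial. By duality, the $\ell_\infty$-distance from any $y\in\R^n$ to $E$ is at most the same factor times $\|y\|_2$.

\subsection{Bounded attributes}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:multi}]
We construct a space $V$ of continuous functions that approximates every $f\in\cF$ within $C\eps$, uniformly on $B$. The mean and the integrals of a basis of $V$ then form a summary with error $C\eps$, by Corollary~\ref{cor:lipschitz}.

Regard $\zeta f$ as a function on a large fixed torus. By Proposition~\ref{prop:regularity}, $\zeta f=\sum_Nf_N$ over $N=1,2,4,\dots$, where $f_N$ is a trigonometric polynomial of degree at most $N$ in each variable and
\[
\|f_N\|_\infty\le CN^{-r},\qquad\|f_N\|_2\le CN^{-s}.
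\]
The values of $f_N$ on the regular grid with $n=(4N)^d$ points form a vector of Euclidean norm at most $C\sqrt n\,\|f_N\|_2$. Discrete convolution with the de la Vall\'ee Poussin kernel recovers $f_N$ from this vector, and it has norm at most $C$ from $\ell_\infty$ to $L^\infty$. By~\eqref{eq:kashin}, for every $m>0$ there is a space $V_{N,m}$, independent of $f$ and of dimension at most $m$, such that
\begin{equation}
\label{eq:block}
\dist_\infty(f_N,V_{N,m})\le CN^{d/2-s}\sqrt{\frac{\ln(2+N^d/m)}m}.
\end{equation}

Suppose first that $s>d/2$, so that $s-d/2\ge1/2$. Take a dyadic $N_0\asymp\eps^{-1/s}$. Let $V$ be spanned by all trigonometric polynomials of degree at most $N_0$ and by the spaces $V_{N,m}$ with $N=2^iN_0$ and $m=2^{-i/4}N_0^d$, $i\ge1$. Then $\dim V\le CN_0^d\le C\eps^{-d/s}$, and the error is at most
\[
CN_0^{-s}\sum_{i\ge1}2^{-i(s-d/2-1/8)}\sqrt{1+i}\le C\eps .
\]

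Suppose now that $s\le d/2$, in which case $r=1$. Put $\ell=\ln(1/\eps)$. The blocks with $N>1/\eps$ contribute at most $C\eps$ and can be ignored. For each of the $O(\ell)$ remaining blocks take $m=\eps^{-(d-j)}\ell^3$. By~\eqref{eq:block}, each contributes an error at most $C\eps^{s-j/2}/\ell=C\eps/\ell$. The total dimension is at most $C\eps^{-(d-j)}\ell^4$. In view of~\eqref{eq:exponent}, the proof is complete.
\end{proof}

\subsection{Unrestricted incomes}

Theorem~\ref{thm:one} raises two further difficulties. The population may be concentrated near an unknown point, and its scale is unknown. The first is handled by the next result, proved in Appendix~\ref{app:local}. For functions on $[1,2]$, write $\|f\|_{(p)}=\|f\|_\infty+\var(f^{(p)})$, where $\var$ denotes total variation.

\begin{proposition}
\label{prop:local}
For every real $k>0$ there is a space $V_k\subseteq C([1,2])$ with $\dim V_k\le Ck$ and the following property. If a signed measure $\sigma$ on $[1,2]$ annihilates $V_k$, then, for all $f$ and all $x_0\in\R$,
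\begin{align}
\Big|\int f\,d\sigma\Big|&\le Ck^{-3/2}\|f\|_{(1)}\|\sigma\|,\label{eq:loc1}\\
\Big|\int f\,d\sigma\Big|&\le Ck^{-5/2}\|f\|_{(2)}\int\big(|x-x_0|+k^{-3}\big)\,d|\sigma|(x).\label{eq:loc2}
\end{align}
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:one}]
\emph{The summary.} Let $k\ge1$. Record the mean and the integrals of the functions
\[
x\longmapsto\sum_{m\in A}2^{m/2}\,v(2^{-m}x)\,\mathbf 1_{[2^m,2^{m+1}[}(x),
\]
where $l\ge0$, $A$ is a residue class modulo $2^l$, and $v$ runs over a basis of $V_{k/4^l}$. These functions are $O(\sqrt x)$, and there are at most $\sum_l2^l\,Ck4^{-l}\le Ck$ of them. Their span is invariant under $x\mapsto2x$, and both indices are scale invariant. So, given $P,Q\in\cP_+$ with equal summaries, we may assume that their common mean $\mu$ lies in $[1,2[$. Put $\nu=Q-P$ and $\delta=\delta_P+\delta_Q$.

\emph{Separating the scales.} For $f$ on $\R_+$ with $f(0)=0$, let $[f]_p=\sup_{m\in\Z}2^{-m/2}\|f(2^m\cdot)\|_{(p)}$. We claim that
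\begin{equation}
\label{eq:global}
\Big|\int f\,d\nu\Big|\le Ck^{-3/2}[f]_1,\qquad
\Big|\int f\,d\nu\Big|\le Ck^{-5/2}(\delta+k^{-3})\,[f]_2 .
\end{equation}
Let $\sigma_m$ be $2^{m/2}$ times the image of $\nu|_{[2^m,2^{m+1}[}$ under $x\mapsto2^{-m}x$. Markov's inequality gives
\[
\|\sigma_m\|\le C2^{-|m|/2}\ \text{ for all }m,\qquad \|\sigma_m\|\le C\delta\,2^{-|m|/2}\ \text{ for }|m|\ge2 .
\]
For $|m|\le1$ we have $\int|x-2^{-m}\mu|\,d|\sigma_m|\le C\delta$. For each class $A$ modulo $2^l$, the measure $\sigma_A=\sum_{m\in A}\sigma_m$ annihilates $V_{k/4^l}$.

Fix $m$, and let $l$ be minimal with $2^l\ge2|m|+2$. Put $A=m+2^l\Z$ and $A_i=m+2^i+2^{i+1}\Z$. The classes $A_i$ with $i\ge l$ partition $A\setminus\{m\}$, so
\[
\sigma_m=\sigma_A-\sum_{i\ge l}\sigma_{A_i}.
\]
Every element of $A_i$ has modulus at least $2^{i-1}+1\ge|m|+2$. Apply~\eqref{eq:loc2} to each term, with $x_0=2^{-m}\mu$ if $|m|\le1$ and $x_0=1$ otherwise. For any $h$ on $[1,2]$, this gives
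\[
\Big|\int h\,d\sigma_m\Big|\le Ck^{-5/2}(\delta+k^{-3})\|h\|_{(2)}\Big(2^{11l}2^{-|m|/2}+\sum_{i\ge l}2^{11i}2^{-2^i/4}\Big).
\]
The last factor is at most $C2^{-|m|/4}$. In the same way,~\eqref{eq:loc1} gives $|\int h\,d\sigma_m|\le Ck^{-3/2}\|h\|_{(1)}2^{-|m|/4}$. Taking $h=2^{-m/2}f(2^m\cdot)$ and summing over $m$ proves~\eqref{eq:global}.

\emph{Rank-dependent indices.} The function $f(x)=\int\min(x,t)\,d\beta_{R_\tau}(t)$ is concave and nondecreasing, with $0\le f(x)\le C\min(x,1)$. Hence $[f]_1\le C$. By~\eqref{eq:min}, \eqref{eq:dGg} and~\eqref{eq:global},
\[
|G_g(Q)-G_g(P)|\le Ck^{-3/2}.
\]

\emph{Expectile indices.} Let $C_1$ be a large constant. If $\delta\le C_1k^{-5/2}$, both indices are at most $Ck^{-5/2}$ by Proposition~\ref{prop:K}(i). Assume therefore that $\delta>C_1k^{-5/2}$.

The function $U_\nu$ is $2$-Lipschitz and $U_\nu(\mu)=\delta_Q-\delta_P$. Its integral over $Y=[\mu,\mu+|\delta_Q-\delta_P|/4]$ thus has modulus at least $(\delta_Q-\delta_P)^2/8$. The function $f(x)=\int_Y\min(x,t)\,dt$ satisfies $[f]_2\le C$, so~\eqref{eq:min} and~\eqref{eq:global} yield
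\[
(\delta_Q-\delta_P)^2\le Ck^{-5/2}\delta .
\]
For $C_1$ large, it follows that $\delta_{R_\tau}\ge\delta/4$ for all $\tau$.

Now take $f(x)=\int_0^\infty K_{R_\tau}(t)\min(x,t)\,dt$, so that $f''=-K_{R_\tau}$. By Proposition~\ref{prop:K}(i), $0\le f(x)\le C\sqrt x$. By the same proposition, the variation on $[1,2]$ of the second derivative of $f(2^m\cdot)$ is at most $C4^m/\delta$ for $m\le1$ and at most $C$ for $m\ge2$. Hence $[f]_2\le C/\delta$. By~\eqref{eq:dV} and~\eqref{eq:global},
\[
|\cV(Q)-\cV(P)|\le Ck^{-5/2}.\qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We start from a population carried by the vertices of a simplex and perturb it where the index is most sensitive. If the simplex is placed at random, a small correction makes the perturbation invisible.

\subsection{A hidden perturbation}

Fix a regular simplex centred at the origin with circumradius $\varrho=(b-a)/8$. Let $Tx=x_*+Ox$ be a random rigid motion. Here $O$ is uniform on $SO(d)$ and, independently, $x_*$ is uniform in the ball of radius $\varrho$ about the centre of $B$. Let $R^T$ be the uniform law on the vertices of the moved simplex. Its covariance matrix is $\varrho^2/d$ times the identity, and $\varrho^2/d>\eta$.

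Fix orthonormal affine coordinates $(y,z)\in\R^j\times\R^{d-j}$ with origin in the unmoved simplex. Let $\phi\in C_c^\infty(\R^j)$ have vanishing moments up to order $d+3$. Let $\chi$ be a smooth probability density on $\R^{d-j}$ supported in a small ball about the origin; it is omitted if $j=d$. For large $N$, let $\nu_0$ be the signed measure with density
\[
N^j\phi(Ny)\chi(z),
\]
and let $\nu_T$ be its image under $T$, which is carried by $B$. The coordinates, $\phi$ and $\chi$ are chosen below, independently of $N$. For any continuous function $f$ on $\R^j$ that is not a polynomial, $\phi$ can be chosen with $\int f\phi\ne0$.

\begin{proposition}
\label{prop:hidden}
Let $S$ be a summary of dimension $k$ on the laws on $B$, and let $\cF$ be a family with parameters $(j,r,s)$. There are a motion $T$ and an absolutely continuous signed measure $e$ on $B$ such that $\nu=\nu_T-e$ is invisible, annihilates affine functions, and satisfies
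\[
\|\nu\|\le C\big(1+\sqrt{kN^{j-d}}\big),\qquad
\|\nu_T\|_\cF\le CN^{-r},\qquad
\|e\|_\cF\le C\sqrt{k/N^d}\,N^{-r}.
\]
\end{proposition}

\begin{proof}
Identify measures with their densities, and write $\mathfrak F$ for the Fourier transform. Let $H$ be the real Hilbert space with norm
\[
\|u\|_H^2=\int|\mathfrak Fu(\xi)|^2\,W(\xi)\,d\xi,\qquad W(\xi)=1+(N/|\xi|)^8 .
\]
The moment conditions give $|\mathfrak F\phi(\xi_y/N)|\le C\min(1,|\xi|/N)^{d+4}$. The $z$-component of $O^{-1}\xi$ has norm at most $t$ with probability at most $C(t/|\xi|)^{d-j}$, and $\mathfrak F\chi$ decays rapidly. Therefore
\[
W(\xi)\,\bE|\mathfrak F\nu_0(O^{-1}\xi)|^2\le CW(\xi)\min(1,|\xi|/N)^{2d+8}\,|\xi|^{j-d}\le CN^{j-d}.
\]
Since $x_*$ has a bounded density, Plancherel's theorem in the variable $x_*$ gives, for every $v\in H$,
\[
\bE\ip{\nu_T}v_H^2\le C\int\bE|\mathfrak F\nu_0(O^{-1}\xi)|^2\,|\mathfrak Fv(\xi)|^2\,W(\xi)^2\,d\xi\le CN^{j-d}\|v\|_H^2 .
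\]
By the law of large numbers for the Hilbert--Schmidt operators $\nu_T\otimes\nu_T$, there are motions $T_1,\dots,T_n$ such that
\begin{equation}
\label{eq:frame}
\frac1n\sum_{i=1}^n\ip{\nu_{T_i}}v_H^2\le CN^{j-d}\|v\|_H^2\qquad\text{for all }v\in H .
\end{equation}

Apply Proposition~\ref{prop:linear} to the span $L$ of the $\nu_{T_i}$, and let $L_0$ be the resulting subspace. Sum~\eqref{eq:frame} over an orthonormal basis of $L\ominus L_0$, which has at most $k$ elements. For some $T=T_i$, the projection $e$ of $\nu_T$ onto $L\ominus L_0$ then satisfies
\[
\|e\|_H^2\le CkN^{j-d}.
\]
The measure $\nu=\nu_T-e$ lies in $L_0$, and every element of $L$ annihilates affine functions. Also $\|\nu_T\|\le C$ and $\|e\|\le C\|e\|_H$, which gives the first bound.

The second bound follows from the Lipschitz property for $\cF_1$ and $\cF_2$, and from Taylor's formula for $\cF_3$, using the moment conditions in the variable $y$. For the third, let $f\in\cF$. Since $s<4$, Proposition~\ref{prop:regularity} gives
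\[
\int|\mathfrak F(\zeta f)|^2\,W^{-1}\le C\sum_{M=1,2,4,\dots}M^{-2s}\min(1,M/N)^8\le CN^{-2s}.
\]
Thus $|\int f\,de|\le CN^{-s}\|e\|_H$, and it remains to recall that $s=r+j/2$.
\end{proof}

\subsection{Populations with non-degenerate covariance}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:multi}]
Let $\theta>0$ be a small constant, to be fixed last; until then, $c$ and $C$ do not depend on it. Let $S$ be a summary of dimension $k$ achieving error $\eps$, and choose $N$ with $k\le\theta^2N^d$. Take $T$ and $\nu$ from Proposition~\ref{prop:hidden}, and put
\[
\sigma=\lambda\nu,\qquad\lambda=\frac{\theta}{1+\sqrt{kN^{j-d}}}.
\]
Then
\begin{equation}
\label{eq:sizes}
\|\sigma\|\le C\theta,\qquad\|\sigma\|_\cF\le C\lambda N^{-r},\qquad\|\sigma-\lambda\nu_T\|_\cF\le C\theta\lambda N^{-r}.
\end{equation}
Let $\rho$ be the signed measure on the vertices that has the same mass and first moment as the negative part $\sigma_-$. Then $\|\rho\|\le C\theta$. Define
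\begin{equation}
\label{eq:PQ}
P=R^T+\sigma_--\rho,\qquad Q=P+\sigma=R^T+\sigma_+-\rho .
\end{equation}
For small $\theta$, all the mixtures $R_\tau=P+\tau\sigma$ are laws on $B$. They have the mean of $R^T$, their covariance eigenvalues exceed $\eta$, and $\|R_\tau-R^T\|\le C\theta$. Letting $\tau\downarrow0$ in~\eqref{eq:invisible} and using the continuity of the index, we find $|\cI(Q)-\cI(P)|\le2\eps$. We shall prove that
\begin{equation}
\label{eq:gap}
|\cI(Q)-\cI(P)|\ge c\lambda N^{-r}.
\end{equation}
This suffices. Once $\theta$ is fixed, the choice $N=(k/\theta^2)^{1/d}$ gives $\eps\ge ck^{-s/d}$. If $j<d$, the choice $N=(k/\theta^2)^{1/(d-j)}$ gives $\eps\ge ck^{-r/(d-j)}$. Together these yield the exponent~\eqref{eq:exponent}.

\emph{The index $G$.} Here $j=1$. Choose the coordinates so that $\{y=0\}$ contains a facet, with the origin at its barycentre, and choose $\phi$ with $\int|y|\phi=1$. Replacing $R_\tau$ by $R^T$ in~\eqref{eq:dG}, and then $\sigma$ by $\lambda\nu_T$, changes the right-hand side by at most $C\theta\lambda/N$, by~\eqref{eq:sizes}. Thus
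\[
\cG(Q)-\cG(P)=\lambda\sum_Fc_F\,U_{\nu_T}(w_F)+O(\theta\lambda/N).
\]
The sum runs over the facets $F$, the vector $w_F\in\Sd$ defines the hyperplane of $F$, and $c\le c_F\le C$. For the chosen facet, $U_{\nu_T}(w_F)\ge c/N$. For the others $U_{\nu_T}(w_F)=0$, because the support of $\nu_T$ lies on one side of their hyperplanes. This gives~\eqref{eq:gap}.

\emph{The index $I_\psi$ for $d=1$.} Put the origin at the midpoint of the two atoms, and choose $\phi$ with $\int|y|^3\phi=3$. Near $x_*$ we have $U_{R^T}=\varrho$, so
\[
K_{R^T}(t)=\frac{\psi(1/2)}{2\varrho^2}|t-x_*|+O(|t-x_*|^2).
\]
Moreover, $U_{\nu_T}(t)=N^{-1}U_\phi(N(t-x_*))$, where $U_\phi$ has compact support and $\int|y|U_\phi(y)\,dy=\frac13\int|y|^3\phi=1$. By~\eqref{eq:dV}, Proposition~\ref{prop:K}(ii) and~\eqref{eq:sizes},
\[
\cV(Q)-\cV(P)=\lambda N^{-3}\Big(\frac{\psi(1/2)}{2\varrho^2}+O(\theta+1/N)\Big).
\]
Since $N\ge\theta^{-2/d}$, this gives~\eqref{eq:gap} for small $\theta$.

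\emph{The index $I_\psi$ for $d\ge2$.} Here $j=2$. Let $J_0$ be a set of $d-1$ vertices. Choose the coordinates so that their affine hull is $\{y=0\}$ and the origin is their barycentre. Choose a radial $\phi$ with $\int|y_1|\phi=-1$. This is possible because $|y|$ is not a polynomial and rotational averaging preserves the moment conditions.

In~\eqref{eq:PQ}, replace $\sigma_-$ by the measure of equal mass spread uniformly over $n$ independent points drawn from $\sigma_-/\|\sigma_-\|$. Almost surely, the resulting laws $P_n$ are in general position and converge weakly to $P$. They also satisfy $\|P_n-R^T\|\le C\theta$. Apply Corollary~\ref{cor:onesided} to $P_n$ and $Q$. By~\eqref{eq:interp} and~\eqref{eq:sizes},
\begin{equation}
\label{eq:threeterms}
\cV(Q)-\cV(P)\le\lambda\sum_J\int_{\Gamma_J}\omega_J\,U_{\nu_T}+C\theta\lambda/N+o(1)\qquad(n\to\infty),
\end{equation}
where the weights $\omega_J$ are those of $P_n$. We distinguish three kinds of sets $J$.

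The sets containing a sampled point satisfy $\sum p_J\le C\theta$. They contribute at most $C\theta/N$ to the sum.

Let $J\ne J_0$ consist of vertices. Its affine hull misses the barycentre of $J_0$. If the support of $\chi$ is small and $N$ is large, this hull therefore stays at distance at least $c$ from the support of $\nu_T$. By~\eqref{eq:hessian} in Appendix~\ref{app:regularity}, the function $x\mapsto\int_{\Gamma_J}\omega_J|\ip w{\hat x}|$ has bounded second derivatives near that support. The moment conditions then bound the contribution of $J$ by $CN^{-2}$.

On $\Gamma_{J_0}$ we have $\ip w{\hat x}=\ip uy$ in the moved coordinates, with $|u|\ge c$. Hence $U_{\nu_T}(w)=-|u|/N\le-c/N$. It remains to show that $\int\omega_{J_0}\ge c$. Consider the arc of $\Gamma_{J_0}$ on which $\ip w{\hat x}$ takes values $q$ and $-tq$ at the two remaining vertices, with $q>0$ and $1/4\le t\le1/2$. For $R^T$, on this arc,
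\[
\ip w{\hat\mu}\ge c,\qquad\Lambda=\frac{1+t}{1-t},
\]
so $\Lambda$ runs from $5/3$ to $3$. For $P_n$ and small $\theta$ we therefore still have $\ip w{\hat\mu}\ge c$, while $\Lambda$ stays in $[3/2,4]$ and changes by at least $1$. In particular $1/6\le\alpha_{P_n}\le3/8$ and $z_0\le5$ there. Also $p_{J_0}v_{J_0}\ge c$. Formula~\eqref{eq:mJ} and the Cauchy--Schwarz inequality give
\[
\int_{\Gamma_{J_0}}\omega_{J_0}\ge c\int_{\text{arc}}(\Lambda')^2\ge c .
\]
Inserting these estimates in~\eqref{eq:threeterms}, we obtain $\cV(Q)-\cV(P)\le\lambda N^{-1}(-c+C\theta+C/N)$. This proves~\eqref{eq:gap} for small $\theta$.
\end{proof}

\subsection{Rank-dependent indices and populations close to equality}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:one}]
Restrict the summary to laws on $B=[1,2]$. We use the preceding construction with $d=j=1$, $\cF=\cF_1$ and $N=k/\theta^2$. Once $\theta$ is fixed, $\lambda\asymp k^{-1/2}$.

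\emph{The index $G_g$.} The measure $\beta_{R^T}$ has masses $g'(0)-g'(1/2)$ and $g'(1/2)-g'(1)$ at the two atoms. At least one of them is positive. Put the origin of the coordinate $y$ at that atom, and choose $\phi$ with $\int|y|\phi=1$. Since $g'$ is Lipschitz, $\|\beta_{R_\tau}-\beta_{R^T}\|\le C\theta$. By~\eqref{eq:dGg} and~\eqref{eq:sizes},
\[
2\eps\ge G_g(Q)-G_g(P)\ge(c-C\theta)\lambda/N .
\]
Hence $\eps\ge ck^{-3/2}$.

\emph{The index $I_\psi$.} Put the origin at the midpoint, so that $\nu_T$ is centred at $x_*$. In~\eqref{eq:PQ}, replace $R^T$ by the uniform law $R$ on the two points $x_*\pm1/N$, and take $\sigma=\lambda\nu/N$. Then $\|\sigma\|\le C\theta/N$. The correction $\rho$, now carried by $x_*\pm1/N$, satisfies $\|\rho\|\le C\theta$, and its total mass is $O(\theta/N)$. Thus $P$ and $Q$ are again non-degenerate laws with mean $x_*$, their indices differ by at most $2\eps$, and
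\[
|U_{R_\tau}-U_R|\le C\theta/N,\qquad U_R(t)=\max(1/N,|t-x_*|).
\]
Since $|\partial_u\Xi|\le Cu^{-2}$, it follows that $\int|K_{R_\tau}-K_R|\,dt\le C\theta$.

We have $K_R(t)=NK_*(N(t-x_*))$, where $K_*(y)=\Xi(|y|,\max(1,|y|))$ is nonzero and compactly supported. A function $f_*$ with $f_*''=2K_*$ is not a polynomial. So we may choose $\phi$ with $\int K_*U_\phi=\int f_*\phi=1$, and then $\int K_RU_{\nu_T}\,dt=1/N$. By~\eqref{eq:dV} and Proposition~\ref{prop:hidden},
\[
\cV(Q)-\cV(P)\ge(1-C\theta)\,\lambda N^{-2}.
\]
Hence $\eps\ge ck^{-5/2}$.
\end{proof}

\begin{remark}
The last construction takes place inside $[1,2]$. The difference between the exponent $2/5$ in Theorem~\ref{thm:one} and the exponent $2/7$ in Theorem~\ref{thm:multi} is therefore already produced by nearly equal populations. Allowing heavy tails and an unknown scale does not increase the order further.
\end{remark}

\section{Conclusions}
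\label{sec:conclusions}

Neither the Gini indices nor the expectile indices considered here are functions of a finite-dimensional summary. Both are approximately decomposable at polynomial cost, and the cost has a strictly smaller exponent for the expectile indices. For one attribute this holds over all income distributions with finite positive mean. For several attributes it holds on a box with covariance bounded below, and from dimension four onwards the gain is exactly one power of $1/\eps$, up to logarithms.

Three questions remain open. The first is the correct logarithmic factor, for $G$ when $d\ge3$ and for $I_\psi$ when $d\ge4$. The second concerns the multivariate exponents for unbounded or nearly degenerate populations; the scalar case shows that removing the covariance bound can change the answer. Finally, the subspaces in~\eqref{eq:kashin} come from a probabilistic argument, and we have not tracked the constants. Explicit summaries attaining the same orders would be needed for use in published income statistics.

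\appendix

\section{Proof of Proposition~\ref{prop:regularity}}
\label{app:regularity}

The functions in $\cF_1$ and $\cF_2$ are uniformly Lipschitz, and those in $\cF_3$ have bounded third derivatives. This gives the bounds in $B^r_{\infty,\infty}$. Let $B'$ be a large ball containing the support of $\zeta$ in its interior. For the bounds in $B^s_{2,\infty}$, it suffices to show that, for some integer $m>s$, the $m$-th differences satisfy
\[
\|\Delta_h^mf\|_{L^2(B')}\le C|h|^s,\qquad|h|\le1 .
\]
For $f\in\cF_1$, the difference $\Delta_h^2f$ is $O(|h|)$ and vanishes outside a slab of width $O(|h|)$. For $f\in\cF_3$, the difference $\Delta_h^4f$ is $O(|h|^3)$ and vanishes outside an interval of length $O(|h|)$. This settles these two families.

Let $f\in\cF_2$, and identify the plane spanned by $\Gamma$ with $\R^2$. The orthogonal projection of $\hat x$ onto this plane has the form $y(x)=y_0+Ax$, with $AA^{\top}=\mathrm{Id}-y_0y_0^{\top}$. Then $f(x)=F(y(x))$, where
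\[
F(y)=\int_0^{2\pi}\omega(\vartheta)|\ip{u_\vartheta}y|\,d\vartheta,\qquad u_\vartheta=(\cos\vartheta,\sin\vartheta).
\]
The signs of $\ip{u_\vartheta}y$ and $\ip{u_\vartheta}{\tilde y}$ differ on a set of angles of measure at most $C|y-\tilde y|/|y|$. Hence $\nabla F$ is locally Lipschitz away from the origin, and
\begin{equation}
\label{eq:hessian}
|\nabla^2F(y)|\le C/|y|\quad\text{almost everywhere}.
\end{equation}
The singular values of $A$ are $1$ and $\varsigma=(1-|y_0|^2)^{1/2}$, and $|y(x)|\ge|y_0|-\varsigma|x|$. If $\varsigma$ is below a suitable constant, then $|y(x)|\ge1/2$ within distance $3$ of $B'$. In that case~\eqref{eq:hessian} gives $|\Delta_h^3f|\le C|h|^2$ on $B'$.

If $\varsigma$ is not below that constant, Fubini's theorem gives $\|\Delta_h^3f\|_{L^2(B')}\le C\|\Delta_v^3F\|_{L^2(\R^2)}$, where $v=Ah$. From the identity $|t|=\pi^{-1}\int_\R(1-\cos qt)\,q^{-2}dq$ we obtain the absolutely convergent representation
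\[
\Delta_v^3F(y)=-\frac1\pi\int_0^{2\pi}\!\!\int_\R\omega(\vartheta)\big(e^{iq\ip{u_\vartheta}v}-1\big)^3e^{iq\ip{u_\vartheta}y}\,\frac{dq}{q^2}\,d\vartheta .
\]
Passing from polar to Cartesian coordinates shows that the Fourier transform of $\Delta_v^3F$ is bounded by $C\min(1,|v||\xi|)^3|\xi|^{-3}$. Plancherel's theorem yields $\|\Delta_v^3F\|_2\le C|v|^2\le C|h|^2$. \qed

\section{Proof of Proposition~\ref{prop:local}}
\label{app:local}

For $k<1$ both inequalities hold with $V_k=\{0\}$, so let $k\ge1$. We include the quadratic polynomials in $V_k$. By Taylor's formula, it then suffices to treat $f(x)=(x-t)_+^p$ with $t\in[1,2]$, taking $p=1$ in~\eqref{eq:loc1} and $p=2$ in~\eqref{eq:loc2}.

Let $\Upsilon$ be a continuous, compactly supported orthonormal wavelet with three vanishing moments; see~\cite{Dau}. Choose $l$ with $2^l\le k<2^{l+1}$, and put $N_i=2^{l+i}$ for $i\ge0$. Include in $V_k$ the $O(k)$ scaling functions of level $l$ whose supports meet $[1,2]$. Consider the vectors
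\[
u^{(i)}=\Big(\int\Upsilon(N_ix-q)\,d\sigma(x)\Big)_q,
\]
indexed by the $O(N_i)$ integers $q$ for which the support meets $[1,2]$. They satisfy $\|u^{(i)}\|_1\le C\|\sigma\|$. Apply~\eqref{eq:kashin} with $m=k2^{-i/4}$, and add the corresponding linear combinations of wavelets to $V_k$. The dimension remains $O(k)$, and every $\sigma$ annihilating $V_k$ satisfies
\begin{equation}
\label{eq:flat}
\|u^{(i)}\|_2\le k_i^{-1/2}\|u^{(i)}\|_1,\qquad k_i=ck2^{-i/3}.
\end{equation}

The wavelet expansion of $(x-t)_+^p$ converges uniformly on $[1,2]$. The coefficient of $\Upsilon(N_ix-q)$ is $O(N_i^{-p})$, and it vanishes unless the support interval of that wavelet contains $t$. Hence
\begin{equation}
\label{eq:wavelet}
\Big|\int(x-t)_+^p\,d\sigma\Big|\le C\sum_{i\ge0}N_i^{-p}\|u^{(i)}\|_2 .
\end{equation}
For $p=1$, inequality~\eqref{eq:flat} bounds this by $Ck^{-3/2}\|\sigma\|$, which proves~\eqref{eq:loc1}.

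For $p=2$ we use the null space argument of compressed sensing; see~\cite{CDD}. Put $M=\int|x-x_0|\,d|\sigma|$, and suppose first that $k_i$ exceeds a large constant $C_2$. Let $Z$ be the set of indices $q$ whose support comes within $k_i/(16N_i)$ of $x_0$. Then $|Z|\le k_i/4$. By~\eqref{eq:flat} and the Cauchy--Schwarz inequality, the coordinates in $Z$ carry at most half of $\|u^{(i)}\|_1$. Therefore
\[
\|u^{(i)}\|_1\le2\sum_{q\notin Z}|u^{(i)}_q|\le C\,|\sigma|\big(\{|x-x_0|\ge k_i/(16N_i)\}\big)\le CN_iM/k_i .
\]
These levels contribute at most $CM\sum_iN_i^{-1}k_i^{-3/2}\le Ck^{-5/2}M$ to~\eqref{eq:wavelet}. The remaining levels have $k_i\le C_2$, so $N_i\ge ck^4$. They contribute at most $Ck^{-8}\|\sigma\|$. This proves~\eqref{eq:loc2}. \qed

\end{document}
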